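# Sharp thresholds for uniqueness and day-to-day stability in Markovian transit assignment with boarding queues

Claude

*Autonomous unpublished manuscript*

## Abstract

Boarding priority makes the link costs of schedule-based transit assignment non-separable. This study determines, in the worst case over networks, when the stochastic equilibrium is still unique and stable. We consider acyclic networks in which a given $C^2$ cost rule acts at any number of vehicles, each path meets at most $R$ of them, and the other links have monotone costs. Passengers follow a network generalized extreme value (NGEV) model with scale parameters at most $\theta$.

Two critical values $\tau_D\le\tau_U$ are obtained from the Jacobian of the rule. If $R\theta<\tau_U$, every such network has at most one equilibrium. When the rule is finite at all loads, this equilibrium exists and is globally stable under cost learning, and also under flow adjustment if $R\theta<\tau_D$.

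Both values are sharp, already for logit choice. Above $\tau_U$, some network whose other links are separable has several stable equilibria, and an asymmetric rule can produce any hyperbolic attractor. Above $\tau_D$, some network whose other links are monotone but non-separable has a stable limit cycle.

Finally, $\tau_U=0$ for every rule that enforces capacity by a barrier while giving priority passengers a fixed relative cost advantage. This disproves the uniqueness and stability theorems of Akamatsu, Satsukawa and Oyama (2023) at every noise level. No other smooth rule with these two features restores them.

## 1. Introduction

On a crowded transit line, a passenger's cost depends on who is ahead in the queue. Passengers on board keep their places, and waiting passengers board in order of arrival. Schedule-based assignment describes these interactions vehicle by vehicle in a time-space network. Its forecasts are reliable only if the equilibrium is determined by the data and is reached by day-to-day adjustment.

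Akamatsu, Satsukawa and Oyama (2023), hereafter ASO, proposed an analytical framework for this purpose. They combined NGEV path choice with boarding-queue costs that diverge at vehicle capacity, and stated that the equilibrium is unique and globally stable. Their proof infers positive definiteness of a triangular cost Jacobian from its positive diagonal (their Lemma 3.1). This inference fails. With two queues the Jacobian is $\left(\begin{smallmatrix}d_1&0\\ d_2&d_2\end{smallmatrix}\right)$, which is indefinite when $d_2>4d_1$, and this occurs near capacity.

Three questions therefore remain:

(1) Which boarding costs, at which levels of perception noise, guarantee uniqueness on every network?

(2) Which guarantee global stability of the day-to-day dynamics?

(3) Can any cost function combine these guarantees with strict capacity and priority?

This study answers (1) and (2) by explicit critical values that depend on a single vehicle. The answers hold for $C^2$ rules on acyclic networks whose other links have monotone costs, and they leave aside the case of equality with a critical value. The global stability statements assume that the rule is finite at all loads, or is a monotone barrier. The answer to (3) is negative when priority means a fixed relative cost advantage near capacity.

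Section 2 reviews related work. Section 3 gives the problem settings, and Section 4 defines and evaluates the critical values. Section 5 establishes the stability theorem and its two converses. Section 6 concludes. The appendices contain the network constructions.

## 2. Related literature

### 2.1. Schedule-based transit assignment models

Nguyen et al. (2001) expressed priority through available capacity and computed with asymmetric boarding penalties. Hamdouch and Lawphongpanich (2008) used travel strategies and explicit loading. For deterministic models with hard capacities, Harks et al. (2024) and Feng et al. (2026) proved existence results, and the latter exhibited multiple equilibria. ASO added stochastic choice through the NGEV assignment of Oyama et al. (2022). Each of these studies analyzes a particular way of modeling priority.

### 2.2. Theoretical analysis of stochastic user equilibrium

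Monotonicity of costs has been the standard sufficient condition since Smith (1979) and Dafermos (1980). Under it, Hofbauer and Sandholm (2009) obtained the Lyapunov function that ASO adapted to networks. Related results are due to Smith and Watling (2016) and Ye (2022).

Sufficient noise is known to compensate for a lack of monotonicity. Gao and Pavel (2021) proved this for score learning in hypomonotone games, and Cianfanelli et al. (2022) for heterogeneous routing. These are sufficient conditions on the game as a whole. Our argument for cost learning follows the Bregman-function method of Gao and Pavel.

Less is known about necessity. Heydecker (1983) derived a necessary condition for good behavior in all networks. He found that priority junctions satisfy it but violate the known sufficient condition. In a similar spirit, Harks (2026) characterized the cost functions that always make atomic splittable congestion games monotone.

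Arbitrary dynamics have been embedded in competitive systems (Smale, 1976) and in replicator dynamics (Andrade et al., 2021). Our constructions borrow two ideas from circuit theory: synthesis with negative resistors (Carlin and Youla, 1961) and lossless transfer between harmonics (Manley and Rowe, 1956).

### 2.3. Contributions of the study

- **An exact uniqueness threshold.** The condition $R\theta<\tau_U$ does not involve network size or demand, and it cannot be weakened beyond equality. For logit choice on networks of unrestricted depth, it closes the gap described by Heydecker: monotonicity itself is necessary.
- **An exact threshold for flow adjustment.** The flow dynamic of ASO has its own critical value $\tau_D$, which can be strictly smaller. Between the two values, a unique and locally stable equilibrium can coexist with a stable oscillation.
- **An impossibility theorem.** A capacity barrier with relative priority forces both values to zero. We also show what can be guaranteed when either feature is relaxed.

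## 3. Problem settings

### 3.1. Time-space networks with boarding rules

**Definition 3.1 (Rule).** A *rule* is a $C^2$ map $c:U\to\mathbb R_+^k$, where $U$ is nonempty, convex and relatively open in $\mathbb R_+^k$. We write $U^\circ$ for the points of $U$ with positive coordinates. The rule is *monotone* if $v^\top\nabla c(z)v\ge0$ for all $z$ and $v$. It is *asymmetric* if $\nabla c(z)$ is not symmetric for some $z$.

The main example is a run boarded through $k$ queues. With queue flows $z_l$ and cumulative loads $\bar z_l=z_1+\dots+z_l$, the model of ASO gives

$$c_l(z)=f_l(\bar z_l)+\sum_{j\ge l}h_j(\bar z_j),\qquad U=\{z\ge0:\bar z_k<\mu\}. \tag{3.1}$$

The boarding cost $f_l$ is increasing and diverges at the capacity $\mu$. The on-board costs $h_j$ are increasing and finite on $[0,\mu]$.

**Definition 3.2 (Network).** A *network* is a finite acyclic directed graph with fixed origin-destination (OD) demands and two kinds of links.

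- A *facility* is a group of $k$ links whose costs are $c(z)$, where $z$ is the vector of their flows. Different facilities share no link.
- The remaining links are *ordinary*. Their cost vector is a $C^1$ monotone function of their flows. They are *separable* if each cost depends only on the link's own flow.

The network has *depth* $R$ if every OD path contains at most $R$ facility links. We write $C(x)$ for the vector of all link costs, and $Y$ for the set of link flows whose facility loads lie in $U$.

### 3.2. NGEV equilibrium and day-to-day dynamics

For each destination $d$, retain only the links on paths to $d$ from origins with positive demand for $d$. Let $X_d$ be the polytope of demand-feasible flows on these links. Write $\hat x=(x_d)_d$ and $x=\sum_dx_d$, and let $X$ be the set of aggregate flows. The NGEV entropy is

$$H_d(x_d)=-\sum_i\frac1{\theta_i^d}\sum_jx^d_{ij}\ln\frac{p^d_{ij}}{\alpha^d_{ji}},\qquad p^d_{ij}=\frac{x^d_{ij}}{\sum_nx^d_{in}},$$

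where $\alpha^d_{ji}>0$ and $0<\theta^d_i\le\theta$. *Logit choice* means $\theta_i^d=\theta$ and $\alpha_{ji}^d=1$.

We use the following known facts (Oyama et al., 2022; ASO, Section 5.1). For a link cost vector $u$, the function $u\cdot x_d-H_d(x_d)$ is convex and has a unique minimizer $F_d(u)$ on $X_d$. This minimizer is positive and smooth in $u$. The minimum value $H_d^*(u)$ has gradient $F_d(u)$. Optimality gives

$$\big(u-\nabla H_d(F_d(u))\big)\cdot(x_d-y_d)=0\qquad\forall x_d,y_d\in X_d. \tag{3.2}$$

Put $F=\sum_dF_d$. An *equilibrium* is a flow with $x\in Y$ and $x_d=F_d(C(x))$ for all $d$.

**Definition 3.3 (Dynamics).** Flow adjustment and cost learning are, respectively,

$$\text{[D]}\quad\dot x_d=F_d(C(x))-x_d,\qquad\qquad\text{[P]}\quad\dot u=C(F(u))-u .$$

[D] is the NGEV Dynamic-D of ASO. [P] is the continuous-time form of the perceived-cost model of Horowitz (1984) and Cantarella and Cascetta (1995).

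## 4. Critical values of a boarding rule

This section introduces the two critical values. We then evaluate them for barrier rules and for finite penalties.

### 4.1. Definition and basic properties

**Definition 4.1.** Let $\tau_U$ and $\tau_D$ be the suprema of the numbers $\lambda\ge0$ that satisfy, respectively,

$$\lambda\,v^\top\nabla c(z)v+\sum_i\frac{v_i^2}{z_i}\ge0\qquad\forall z\in U^\circ,\ v\in\mathbb R^k, \tag{4.1}$$

$$\lambda\,v^\top\nabla c(z)v+\sum_iv_i\ln\Big(1+\frac{v_i}{z_i}\Big)\ge0\qquad\forall z\in U^\circ,\ v>-z. \tag{4.2}$$

We use the convention $1/\infty=0$. By continuity, both inequalities extend to points of $U$ with zero coordinates, provided $v$ vanishes in those coordinates. Unused links are therefore omitted from all sums.

**Lemma 4.1.** We have $\tau_D\le\tau_U$, and each is infinite if and only if the rule is monotone. If $\tau_U>0$, then for $z,z'\in U$ with the same support,

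$$(c(z)-c(z'))\cdot(z-z')\ge-\frac1{\tau_U}\sum_i(z_i-z_i')\ln\frac{z_i}{z_i'}. \tag{4.3}$$

*Proof.* Replace $v$ by $\varepsilon v$ in (4.2), divide by $\varepsilon^2$, and let $\varepsilon\to0$. This gives (4.1). The sums in (4.1) and (4.2) are nonnegative, so either inequality holds for all $\lambda$ exactly when the rule is monotone. Integrating (4.1) from $z'$ to $z$ with $v=z-z'$ gives (4.3). ∎

### 4.2. Strict capacity with priority

**Definition 4.2.** A rule on $U=\{z\ge0:\sum_iz_i<\mu\}$ has *strict capacity with priority* if there are two links, labeled 1 and 2, a constant $\kappa>1$, and a positive vector $z^*$ with $\sum_iz_i^*=\mu$, such that on a neighborhood of $z^*$ in $U$:

(a) $c_2(z)\to\infty$ uniformly as $\sum_iz_i\to\mu$;

(b) $c_2(z)\ge\kappa c_1(z)$.

Rule (3.1) has this property whenever $k\ge2$. Near any such $z^*$, the cost of the first queue is bounded and that of the last queue diverges.

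**Theorem 4.1.** Every rule with strict capacity and priority is asymmetric and has $\tau_U=\tau_D=0$.

*Proof.* Let $e_i$ denote the unit vectors. Fix $1<\lambda<\kappa$ and a small $h>0$, and put

$$v=\lambda e_1-e_2,\qquad z=z^*-\varepsilon e_1,\qquad y=z-hv .$$

As $\varepsilon\downarrow0$, the point $y$ converges in $U^\circ$. Near $z^*$, condition (b) gives $c\cdot v\le-(1-\lambda/\kappa)c_2$. Hence $(c(z)-c(y))\cdot(z-y)\to-\infty$, whereas $\sum_i(z_i-y_i)\ln(z_i/y_i)$ stays bounded. By (4.3), $\tau_U=0$.

Next put $z'=z+h(e_1-e_2)$ and $y'=z'-he_1$, and integrate $c$ around the polygon $y\to z\to z'\to y'\to y$. The first side contributes at most zero because $c\cdot v\le0$. The second tends to $-\infty$ because $c_1-c_2\le-(1-1/\kappa)c_2$. The third contributes at most zero because $c_1\ge0$. The fourth stays in a compact subset of $U$, so its contribution is bounded.

The integral is thus negative for small $\varepsilon$. Since $U$ is convex, the Jacobian is not everywhere symmetric. ∎

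### 4.3. Finite boarding penalties

Consider now $c_l(z)=f(\bar z_l)$ on $U=\mathbb R^k_+$, where $f$ is nonnegative, nondecreasing and $C^2$.

**Proposition 4.1.**

(i) If $f$ is concave, the rule is monotone for every $k$.

(ii) Let $f$ be convex and not affine, with bounded slope. Let $\Gamma\in(0,\infty]$ be the best constant in the Hardy inequality

$$\int_0^\infty f''P^2\le\Gamma\int_0^\infty(P')^2,$$

over Lipschitz, compactly supported $P$ with $P(0)=0$. Then $\inf_k\tau_U=2/\Gamma$, whereas $\tau_D=0$ for all large $k$.

*Proof.* Put $d_l=f'(\bar z_l)$ and $P_l=v_1+\dots+v_l$. Summation by parts gives

$$v^\top\nabla c\,v=\sum_ld_lP_lv_l=\tfrac12\sum_ld_lv_l^2+\tfrac12d_kP_k^2-\tfrac12\sum_{l<k}(d_{l+1}-d_l)P_l^2 .$$

This proves (i).

For (ii), let $P$ start at zero with slope $|v_l|/z_l$ on $[\bar z_{l-1},\bar z_l]$, and then return linearly to zero over an arbitrarily long interval. Since $P\ge|P_l|$ on $[\bar z_l,\bar z_{l+1}]$, the last sum above is at most $\Gamma\sum_lv_l^2/z_l$. Hence $\tau_U\ge2/\Gamma$.

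Conversely, take any test function $P$. Set $z_l=h$ and $P_l=P(lh)$, with $kh$ beyond the support of $P$. Then $\sum_lv_l^2/z_l\le\int(P')^2$. As $h\to0$, the quadratic form tends to $\int f'PP'=-\frac12\int f''P^2$. This proves the formula.

Finally, choose $a>0$ and an integer $n$ with $(n-1)\sup f'>(n+1)f'(a)$. Give the first $n$ queues $z_l=a/n$ and $v_l=A/n$. Give the next $n$ queues $z_l=A^2$ and $v_l=-A/n$, and let $v$ vanish on any others. The quadratic form is at most

$$\frac{A^2}{2n}\big[(n+1)f'(a)-(n-1)f'(a+A^2)\big].$$

This is negative and of order $A^2$ as $A\to\infty$, while the sum in (4.2) is $O(A\ln A)$. Thus $\tau_D=0$ for $k\ge2n$. ∎

For example, suppose the slope of a convex penalty rises by $\beta$ on $[\mu,\mu']$ and is constant on either side. The bound $P(x)^2\le x\int(P')^2$ gives $\Gamma\le\beta\mu'$. Testing with $\min(x,\mu)$, slowly cut off, gives $\Gamma\ge\beta\mu$. As the penalty approaches a kink at $\mu$, the value $\inf_k\tau_U$ therefore tends to $2/(\beta\mu)$.

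## 5. Global stability of equilibrium

This section first proves uniqueness and stability below the critical values. It then shows that neither value can be increased.

### 5.1. Lyapunov functions for the dynamical systems

For positive demand-feasible flows, define

$$S(\hat x,\hat y)=-\sum_d\big(\nabla H_d(x_d)-\nabla H_d(y_d)\big)\cdot(x_d-y_d).$$

The next lemma shares the entropy of each path among its facilities.

**Lemma 5.1.** In a network of depth $R$,

$$S(\hat x,\hat y)\ge\frac1{R\theta}\sum_{\text{facility links }l}(x_l-y_l)\ln\frac{x_l}{y_l}.$$

Moreover, $S(\hat x,\hat y)=0$ only if $\hat x=\hat y$.

*Proof.* Let $p$ and $p'$ be the choice probabilities of $\hat x$ and $\hat y$. Differentiating $H_d$ gives

$$S=\sum_{d,i}\frac1{\theta_i^d}\sum_j(x^d_{ij}-y^d_{ij})\ln\frac{p^d_{ij}}{p'^d_{ij}} .$$

Each inner sum is a positive combination of the two relative entropies between $p^d_{i\cdot}$ and $p'^d_{i\cdot}$. Thus $S=0$ forces $p=p'$, and hence $\hat x=\hat y$.

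Replacing each $\theta_i^d$ by $\theta$ can only reduce $S$. Decompose $\hat x$ into path flows $g_\gamma$, each equal to the OD demand times the product of the choice probabilities along $\gamma$. Define $g'_\gamma$ from $\hat y$ in the same way. Then

$$S\ge\frac1\theta\sum_\gamma(g_\gamma-g_\gamma')\ln\frac{g_\gamma}{g_\gamma'}\ge\frac1{R\theta}\sum_{l}\sum_{\gamma\ni l}(g_\gamma-g_\gamma')\ln\frac{g_\gamma}{g_\gamma'},$$

where $l$ ranges over facility links. The function $(a-b)\ln(a/b)$ is convex and positively homogeneous, hence subadditive. Applying this to each inner sum proves the claim. ∎

We use the function $V$ of Hofbauer and Sandholm (2009) and ASO. Given an equilibrium $\hat x^*$, we also use a function $W$ of perceived costs:

$$V(\hat x)=\sum_d\big[C(x)\cdot x_d-H_d(x_d)-H^*_d(C(x))\big],$$

$$W(u)=\sum_d\big[u\cdot x_d^*-H_d(x_d^*)-H_d^*(u)\big].$$

Both are continuous and nonnegative, and $V$ vanishes exactly at equilibria.

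**Theorem 5.1 (Below the critical values).** Consider any network of depth $R$ with NGEV scale parameters at most $\theta$.

(i) If $R\theta<\tau_U$, there is at most one equilibrium. If it exists, it is locally asymptotically stable under [D], and $\dot W\le-(1-R\theta/\tau_U)W$ along solutions of [P].

(ii) If $R\theta<\tau_D$, then $\dot V\le-(1-R\theta/\tau_D)V$ at positive times along solutions of [D] in $Y$.

(iii) Suppose $U=\mathbb R_+^k$. Then an equilibrium exists. It is globally asymptotically stable under [P] in case (i), and under [D] in case (ii).

*Proof.* Put $\rho=R\theta/\tau_U<1$. Inequality (4.3), Lemma 5.1 and the monotonicity of the ordinary links give, for positive flows in $Y$,

$$(C(x)-C(y))\cdot(x-y)\ge-\rho\,S(\hat x,\hat y). \tag{5.1}$$

If $x_d=F_d(u)$ and $y_d=F_d(u')$, then (3.2) gives

$$(u-u')\cdot(x-y)=-S(\hat x,\hat y). \tag{5.2}$$

For two equilibria, (5.1) and (5.2) force $S=0$. This proves uniqueness.

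Along [P], put $x_d=F_d(u)$ and $u^*=C(x^*)$. Then

$$\dot W=(C(x)-u)\cdot(x^*-x)=-(C(x)-u^*)\cdot(x-x^*)+(u-u^*)\cdot(x-x^*).$$

By (5.1) and (5.2), this is at most $-(1-\rho)S(\hat x,\hat x^*)$. By (3.2) and the concavity of $H_d$,

$$W=\sum_d\big[\nabla H_d(x_d)\cdot(x_d^*-x_d)-H_d(x_d^*)+H_d(x_d)\big]\le S(\hat x,\hat x^*). \tag{5.3}$$

This gives the stated decay of $W$.

Along [D], flows are positive at all positive times. Put $y_d=F_d(C(x))$, so that $\dot x=y-x$. Differentiation and (3.2) yield

$$\dot V=-\dot x^\top\nabla C(x)\dot x-S(\hat x,\hat y).$$

As in (5.3), $V\le S(\hat x,\hat y)$. Apply (4.2) at each facility with $v=y-x$, and then Lemma 5.1. This bounds the first term by $(R\theta/\tau_D)S$ and proves (ii).

Near an equilibrium, $y_l/x_l$ is close to 1, so $(y_l-x_l)^2/x_l\le(1+o(1))(y_l-x_l)\ln(y_l/x_l)$. Using (4.1) in place of (4.2) gives $\dot V\le-(1-\rho-o(1))V$. This completes (i).

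If $U=\mathbb R^k_+$, Brouwer's theorem gives an equilibrium. Both dynamics exist for all positive times because $X$ is compact. Stability under [D] follows from (ii). For [P], the middle expression in (5.3) equals

$$\sum_{d,i,j}\frac{x^{*d}_{ij}}{\theta_i^d}\ln\frac{p^{*d}_{ij}}{p^d_{ij}} .$$

Thus small $W$ forces $\hat x$ to be close to $\hat x^*$. The linear equation $\dot u=C(x)-u$ then gives stability and convergence of $u$. ∎

For monotone rules, the barrier argument of ASO is valid. We include it for completeness.

**Proposition 5.1.** Let the rule be monotone, with $\|c(z)\|\to\infty$ as $z$ approaches any point of $\overline U\setminus U$. If $X\cap Y\ne\emptyset$, there is a unique equilibrium, and it is globally asymptotically stable under [D] among flows in $Y$.

*Proof.* Fix $y\in X\cap Y$ and $r>0$ such that $y+re_l\in Y$ for every link $l$. The definition of $H_d^*$, and monotonicity between $x$ and $y+re_l$, give

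$$V(\hat x)\ge C(x)\cdot(x-y)-\text{const}\ge rC_l(x)-\text{const}.$$

Since $V$ decreases, each trajectory stays in a compact subset of $Y$. By Theorem 5.1(ii), $V\to0$, so every limit point is the unique equilibrium. ∎

### 5.2. Sharpness of the critical values

An *attractor* is a compact, invariant, asymptotically stable set. Hyperbolic attractors include sinks, stable limit cycles and chaotic sets such as the suspended solenoid. A system *realizes* an attractor $\Omega$ if it has an attractor on which its flow is orbit equivalent to the flow on $\Omega$.

In the next two theorems, choice is logit with the given scale $\theta$. Each OD pair has at most two paths in the graph, and no path is excluded from the choice set.

**Theorem 5.2 (Above $\tau_U$).** Suppose $R\theta>\tau_U$.

(i) For every $n$, there is a network of depth $R$ with at least $2^n$ equilibria that are asymptotically stable under [D].

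(ii) If the rule is asymmetric, every hyperbolic attractor of a $C^1$ vector field on a Euclidean space is realized by [D] on some network of depth $R$.

In both cases, the ordinary links can be taken separable and strictly increasing.

*Proof.* We outline the construction here. Steep shared links make many OD pairs move together. A direction violating (4.1) then acts as a negative congestion slope. Negative slopes, ordinary slopes and the asymmetry of the rule together generate the required interaction matrices. The complete proof is in Appendix A. ∎

**Theorem 5.3 (Above $\tau_D$).** Suppose $R\theta>\tau_D$. Then there is a network of depth $R$, with monotone but possibly non-separable ordinary costs, on which [D] has an orbitally asymptotically stable nonconstant periodic solution.

*Proof.* We prescribe a small, fast oscillation whose velocity violates (4.2) on average. Adding time-reversed copies and an auxiliary oscillation makes the costs needed to sustain it monotone along the orbit. These costs extend to a globally monotone map. The complete proof is in Appendix B. ∎

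### 5.3. Consequences for boarding models

**Corollary 5.1.** Fix any $\theta>0$. A rule gives at most one logit equilibrium on every network, of every depth, with separable ordinary links if and only if it is monotone.

*Proof.* Combine Lemma 4.1, Theorem 5.1(i), and Theorem 5.2(i) with $R>\tau_U/\theta$. ∎

**Corollary 5.2 (Impossibility).** For every rule with strict capacity and priority, and every $\theta>0$, both conclusions of Theorem 5.2 hold at depth one. On the networks of part (i), no dynamic whose rest points are the equilibria has a globally attracting equilibrium.

*Proof.* Combine Theorems 4.1 and 5.2. ∎

Corollary 5.2 applies to (3.1) for every $C^2$ choice of $f_l$ and $h_j$ with $k\ge2$. Each facility is a run between two stops. The ordinary links are access, transfer and egress links, some of which are congested and shared by OD pairs. These networks satisfy the cost assumptions of ASO. Normalizing the positive parameters $\alpha$ as they do only adds constants to path costs, which the construction absorbs. Their uniqueness and stability results (Theorems 6.4 and 6.5) are therefore false.

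Guarantees can be recovered by relaxing either feature in Definition 4.2.

- **A shared barrier.** Let $c_l=f(\bar z_l)+b(\bar z_k)$, where $f$ is concave and nondecreasing, and $b$ is increasing and diverges at $\mu$. This rule keeps strict capacity and a cost for queue position. It is monotone by Proposition 4.1(i), so Proposition 5.1 applies at every depth.
- **A finite penalty.** Under Proposition 4.1(ii), the condition $R\theta\Gamma<2$ guarantees a unique equilibrium that is globally stable under [P], for any number of queues. With sufficiently many queues, Theorem 5.3 shows that [D] can still oscillate on such a network.

## 6. Concluding remarks

This study reduced uniqueness and stability across all networks of a given depth to two inequalities at one facility, and proved both inequalities sharp. The source of non-uniqueness in a barrier model is the combination of the barrier with relative priority. Neither additional perception noise nor a different smooth functional form removes it.

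The results concern the worst case, and a particular network may behave well above the critical values. The boundary cases $R\theta=\tau_U$ and $R\theta=\tau_D$ are not decided here.

Theorem 5.3 uses non-separable ordinary costs. For rules finite at all loads and separable ordinary links, our results only place the threshold of [D] between $\tau_D$ and $\tau_U$. Locating it remains open.

## Appendix A. Proof of Theorem 5.2

### A.1. Preliminaries

We use two standard results.

**(S)** *Structural stability* (Katok and Hasselblatt, 1995, Chapter 18). If a $C^1$ vector field has a hyperbolic attractor, every field sufficiently $C^1$-close to it on a neighborhood has an orbit equivalent hyperbolic attractor.

**(F)** *Slow manifolds* (Fenichel, 1979, Theorem 9.1). Let $\dot s=g(s,\eta,\varepsilon)$, $\varepsilon\dot\eta=h(s,\eta,\varepsilon)$ be a $C^2$ system. Suppose $h(s,\eta_0(s),0)=0$ near a compact set, with $\eta_0$ of class $C^2$, and that all eigenvalues of $\partial_\eta h$ there have negative real parts. For small $\varepsilon>0$, there is a normally attracting, locally invariant graph over that set. Its vector field converges in $C^1$ to the reduced field $g(s,\eta_0(s),0)$.

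Together, (F) and (S) transfer a hyperbolic attractor of the reduced field to the full system.

**Pairs.** A *pair* has its own origin and destination and two link-disjoint paths, labeled $+$ and $-$. Their flows are $q^++w$ and $q^--w$, where $q^\pm>0$ are *base flows*. Let $\Delta$ be the cost of the $+$ path minus that of the $-$ path. Under logit choice, [D] reads

$$\ell(w+\dot w)=-\Delta,\qquad \ell(w)=\frac1\theta\ln\frac{q^++w}{q^--w}. \tag{A.1}$$

Paths are assembled with *connectors*, which are ordinary links of constant cost. Constants on the final connectors shift $\Delta$ by any desired amount. We can therefore ignore additive constants and keep all costs nonnegative.

**Blocks.** The links of a facility have distinct tails and a common head. A *block* consists of facilities indexed by $(r,\pi)$, with $r=1,\dots,R$ and $\pi\in\mathbb Z_R^k$. Its *lane* $(i,\pi)$ uses link $i$ of each facility $(r,\pi+(r-1)e_i)$, with connectors between consecutive layers. Every facility link lies on exactly one lane.

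A lane is the only path from its entrance to its exit. Indeed, such a path makes $R-1$ steps, each a unit vector, with sum $(R-1)e_i$ modulo $R$. Hence every step is $e_i$.

If all lanes of type $i$ carry flow $z_i$, each of them costs $Rc_i(z)$.

### A.2. Rings of OD pairs

A *ring* is a cyclic sequence of at least four pairs, alternately *active* and *idle*. The $+$ path of pair $j$ and the $-$ path of pair $j+1$ begin with a shared *ring link*, whose cost is $K$ times its flow.

After its ring link, one path of each active pair passes through a *device*: a lane, a link of a single facility, or an ordinary link. It then goes to its destination. All other paths go directly to their destinations.

No additional OD paths arise. An active pair that follows a neighbor's connector reaches only that idle neighbor's destination. An idle pair cannot reach its destination from any device.

Up to constants, which we cancel, the cost differences are

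$$\Delta_j=K(Lw)_j+\delta_j(w),\qquad(Lw)_j=2w_j-w_{j-1}-w_{j+1},$$

where $\delta_j$ does not depend on $K$.

Take rings $a=1,\dots,n$. For $s\in\mathbb R^n$, let $w(s)$ be the state in which every pair of ring $a$ has deviation $s_a$. Define

$$\Lambda_a=\sum_{j\in a}\ell_j,\qquad \Phi_a(s)=\Lambda_a(s_a)+\sum_{j\in a}\delta_j(w(s)).$$

**Lemma A1.** Suppose that the system

$$\Lambda_a(s_a+\dot s_a)=\Lambda_a(s_a)-\Phi_a(s),\qquad a=1,\dots,n, \tag{A.2}$$

has a hyperbolic attractor on which path flows are positive and facility loads lie in $U^\circ$. Then [D] realizes it for all large $K$.

*Proof.* Mark one pair $j_a$ in each ring. Write $w_j=s_a+\varepsilon\eta_j$, with $\varepsilon=1/K$ and $\eta_{j_a}=0$. Put

$$r_j=\ell_j^{-1}\big(-(L\eta)_j-\delta_j(w)\big).$$

Then (A.1) becomes

$$\dot s_a=r_{j_a}-s_a,\qquad \varepsilon\dot\eta_j=r_j-r_{j_a}-\varepsilon\eta_j .$$

At $\varepsilon=0$, the fast variables are at rest exactly when all $r_j$ in ring $a$ share a value $\bar r_a$. The range of $L$ on a ring consists of the vectors with zero sum. Hence a rest point $\eta_0(s)$ exists, and is unique, with $\bar r_a$ determined by

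$$\Lambda_a(\bar r_a)=-\sum_{j\in a}\delta_j(w(s)).$$

This equation has a unique solution because $\Lambda_a$ increases from $-\infty$ to $\infty$ on its domain. The reduced system is (A.2).

On each ring, the fast Jacobian is the map induced by $-ML$ on vectors modulo constants, where $M=\operatorname{diag}(1/\ell_j'(\bar r_a))$. The matrix $ML$ is similar to the positive semidefinite matrix $M^{1/2}LM^{1/2}$, and its kernel consists of the constants. All fast eigenvalues are therefore negative, so (F) and (S) apply. ∎

### A.3. Realization of an interaction matrix

**Lemma A2.** Let $R\theta>\tau_U$. Let $B$ be an $n\times n$ matrix, required to be symmetric unless the rule is asymmetric. Let $\psi_a:\mathbb R\to\mathbb R$ be nondecreasing $C^2$ functions. Every hyperbolic attractor of

$$\dot\sigma_a=-(B\sigma)_a-\psi_a(\sigma_a) \tag{A.3}$$

is realized by [D] on a network of depth $R$ with separable, strictly increasing ordinary costs.

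*Proof.* We add active pairs to the rings in four steps. Each is followed by an idle pair, and unspecified base flows equal 1. The functions $\ell_j$ affect only the diagonal of $\nabla\Phi(0)$.

*Step 1: the antisymmetric part.* This step is omitted if $B$ is symmetric. Otherwise, after relabeling links, choose $z'\in U^\circ$ with

$$\partial_2c_1(z')-\partial_1c_2(z')=2\omega>0.$$

Route the $+$ path of a pair in ring $a$ through link 1 of a new facility, and that of a pair in ring $b\ne a$ through link 2. Use base flows $z_1'$ and $z_2'$. Load each other link $i$ with a single-path OD demand $z_i'$. This adds $\omega(e_ae_b^\top-e_be_a^\top)$ to the antisymmetric part of $\nabla\Phi(0)$.

By (S), we may assume that the antisymmetric part of $B$ is rational. After rescaling time, it is $\omega$ times an integer matrix. Finitely many such facilities then reproduce it.

*Step 2: the remaining off-diagonal entries.* Share an ordinary link of slope $\lambda\ge0$ between the $+$ path of a pair in ring $a$ and the $\pm$ path of a pair in ring $b$. The link contributes $\lambda(e_a\pm e_b)(e_a\pm e_b)^\top$. Such links make all off-diagonal entries of $\nabla\Phi(0)$ equal to those of $B$.

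*Step 3: equal adjustment speeds.* Add to each ring a pair with a private ordinary link on its $+$ path. Give both paths base flow $q_a$. Its slope $\ell'(0)=2/(\theta q_a)$ can be any positive number. Choose the $q_a$ so that $\Lambda_a'(0)$ is the same for all $a$.

*Step 4: negative diagonal entries.* Since $R\theta>\tau_U$, there are $z^\circ\in U^\circ$ and an integer vector $v$ with no zero entry such that

$$\gamma:=R\,v^\top\nabla c(z^\circ)v+\frac1\theta\sum_i\frac{v_i^2}{z_i^\circ}<0 .$$

Take a new block. Route $|v_i|$ pairs of ring $a$ through each lane of type $i$, using the path whose sign is that of $v_i$. Give this path base flow $z_i^\circ/|v_i|$. Give the other path, and both paths of the following idle pair, base flow $Q$.

At the state $w(s)$, each facility of the block has load $z^\circ+vs_a$. The block and its pairs change only the entry $(a,a)$ of $\nabla\Phi(0)$, by

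$$R^k\Big(\gamma+\frac{3\|v\|_1}{\theta Q}\Big).$$

This is negative for large $Q$. Add the same number of blocks to every ring, until each diagonal entry is below $B_{aa}$. The slopes $\Lambda_a'(0)$ retain a common value $\Lambda'$.

*Passage to the limit.* Give the private link of ring $a$ the cost $\lambda_aw+m\psi_a(w/m)$, where $\lambda_a>0$ fills the remaining diagonal gap and $m>0$ is small. Choose constants so that $\Phi(0)=0$ apart from the $\psi_a$ terms. As $m\to0$,

$$\Phi_a(m\sigma)/m\longrightarrow(B\sigma)_a+\psi_a(\sigma_a)$$

in $C^1$ on compact sets.

Near zero, solving (A.2) gives $\dot s_a=-\Phi_a(s)\,\chi_a(s_a,\Phi_a(s))$, where $\chi_a$ is smooth and $\chi_a(0,0)=1/\Lambda'$. In the variable $\sigma=s/m$, system (A.2) thus converges in $C^1$ to (A.3), slowed by the factor $\Lambda'$. By (S), the attractor persists for small $m$.

Fix such an $m$. Adding a sufficiently small positive slope to each ordinary link other than the ring links preserves the attractor, again by (S). Lemma A1 completes the proof. ∎

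### A.4. Completion of the proof

For (i), apply Lemma A2 to $\dot\sigma_a=\sigma_a-\sigma_a^3$. Its $2^n$ sinks form a hyperbolic attractor.

For (ii), let $\dot y=g(y)$ have a hyperbolic attractor. The span of the exponentials $e^{a\cdot y}$ is $C^1$-dense on compact sets, because monomials are limits of their divided differences in $a$. By (S), we may assume $g(y)=\sum_jb_je^{a_j\cdot y}$ for finitely many vectors $a_j,b_j$. Consider

$$\dot y=\sum_jb_j\eta_j,\qquad\varepsilon\dot\eta_j=a_j\cdot y-\ln\eta_j .$$

By (F), this system has an orbit equivalent hyperbolic attractor for small $\varepsilon$. Modify the logarithm outside a large compact interval of positive numbers, so that it becomes an increasing $C^2$ function on $\mathbb R$. The system then has the form (A.3), and Lemma A2 applies. ∎

## Appendix B. Proof of Theorem 5.3

We use the pairs and blocks of Appendix A.1. All waveforms have period $2\pi$, and $\oint$ denotes integration over one period. For $C^1$ waveforms $f,g$ and $|h|\le\pi$, define

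$$[f,g](h)=\frac{\oint\big(f(\phi+h)-f(\phi)\big)\cdot\big(g(\phi+h)-g(\phi)\big)\,d\phi}{2(1-\cos h)},\qquad [f,g](0)=\oint f'\cdot g' .$$

This function is even and continuous. It is bounded by a constant times $\|f'\|_\infty\|g'\|_\infty$.

### B.1. An oscillation of the facilities

Since $R\theta>\tau_D$, there are $z^\circ\in U^\circ$ and $v>-z^\circ$ with $\Psi(v)<0$, where

$$\Psi(v)=R\,v^\top Jv+\frac1\theta\sum_iv_i\ln\Big(1+\frac{v_i}{z_i^\circ}\Big),\qquad J=\nabla c(z^\circ).$$

Consider the step function equal to $v$ on a small fraction $\lambda$ of the period, and to $-\lambda v/(1-\lambda)$ elsewhere. It has mean zero, and the mean of $\Psi$ along it is $\lambda\Psi(v)+O(\lambda^2)<0$. Its Fejér means have mean zero, stay on the segment between its two values, and converge to it almost everywhere. Integrating one of them gives a trigonometric polynomial $\zeta$ with

$$\zeta'>-z^\circ,\qquad\oint\Psi(\zeta')<0 .$$

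Take a block. Let each lane of type $i$ be on the $+$ path of its own pair, with base flows $z_i^\circ$ and $Q$. The $-$ path is a direct connector. Write $\ell=(\ell_1,\dots,\ell_k)$, acting coordinatewise.

Prescribe the deviations $w(t)=\varepsilon\zeta(t/\varepsilon)$. By (A.1), they solve [D] if private ordinary links on the $+$ paths supply the costs $-b$, where

$$b=Rc(z^\circ+\varepsilon\zeta)+\ell(\zeta'+\varepsilon\zeta)=\text{const}+\ell(\zeta')+\varepsilon\big(RJ\zeta+\ell'(\zeta')\zeta\big)+o(\varepsilon).$$

The expansion holds in $C^1$ as a function of the phase.

Give a second block the reversed waveform $\tilde\zeta(\phi)=-\zeta(-\phi)$, with corresponding function $\tilde b$. Since $\tilde\zeta'(\phi)=\zeta'(-\phi)$, the leading contributions cancel and the first-order contributions agree:

$$[b,\zeta]+[\tilde b,\tilde\zeta]=2\varepsilon\beta+o(\varepsilon),\qquad\beta:=[RJ\zeta+\ell'(\zeta')\zeta,\ \zeta], \tag{B.1}$$

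uniformly in $h$. Integrating by parts twice gives

$$\beta(0)=\oint\big(R\,\zeta'^\top J\zeta'+\ell(\zeta')\cdot\zeta'\big).$$

Because $\oint\zeta'=0$, this tends to $\oint\Psi(\zeta')$ as $Q\to\infty$. Fix a large $Q$ so that $\beta(0)<0$.

### B.2. An auxiliary oscillation

The function $\beta$ need not be negative away from $h=0$. We correct this with one pair that uses no facility.

Give this pair base flows $q^+=2$ and $q^-=1$, so that its function $\ell_0$ satisfies $\ell_0''(0)>0$. Prescribe the deviation $\varepsilon\xi(t/\varepsilon)$, where

$$\xi(\phi)=\kappa(\sin\phi+\cos2\phi).$$

Put $a_1=\kappa\oint\ell_0(\xi')\sin\phi$ and $a_2=\kappa\oint\ell_0(\xi')\cos2\phi$. Since $\xi$ has only two harmonics,

$$[\ell_0(\xi'),\xi](h)=a_1+2(1+\cos h)a_2 .$$

At $h=0$, the left side is $\oint\ell_0'(\xi')\xi'\xi''=0$, because the integrand is an exact derivative. Hence $a_1=-4a_2$. A Taylor expansion gives

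$$a_2=\frac\pi4\ell_0''(0)\kappa^3+O(\kappa^4).$$

Fix a small $\kappa>0$, so that $a_2>0$. The cost needed to sustain this oscillation is $-b_0$, where $b_0=\ell_0(\xi'+\varepsilon\xi)$. Therefore

$$[b_0,\xi](h)\le-2a_2(1-\cos h)+A\varepsilon \tag{B.2}$$

for a constant $A$ and all small $\varepsilon$.

Form a *unit* from this pair, $n$ blocks with waveform $\zeta$, and $n$ blocks with waveform $\tilde\zeta$. By (B.1) and (B.2), the sum of the brackets over all its pairs is at most

$$-2a_2(1-\cos h)+\varepsilon\big(A+2nR^k\beta(h)+o(1)\big).$$

Choose $n$ so that $A+2nR^k\beta(0)<0$. For small $\varepsilon$, the second term is negative on a fixed neighborhood of $h=0$, and the first term dominates outside it. Fix $\varepsilon$ so that the sum is negative for every $h$ and all prescribed flows are feasible.

Finally, take $N$ units with phases shifted by $2\pi j/N$, $j=1,\dots,N$. Let $T(\phi)$ be the vector of all deviations, and let $g(\phi)$ be the vector of all required ordinary costs. Sums over the units are Riemann sums for the brackets. They converge uniformly in $(\phi,h)$ because the difference quotients are uniformly continuous. For large $N$, there is thus a constant $\nu_0>0$ with

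$$\big(g(\phi+h)-g(\phi)\big)\cdot\big(T(\phi+h)-T(\phi)\big)\ge\nu_0(1-\cos h)\qquad\forall\phi,h. \tag{B.3}$$

In particular, $g'\cdot T'>0$, and $T$ is an embedded closed curve.

### B.3. Monotone extension and stability

**Lemma B1.** For every sufficiently large $K$, there is a $C^2$ monotone map $G$ on the whole deviation space such that

$$G(T(\phi))=g(\phi),\qquad\nabla G(T(\phi))\nu=K\nu\quad\text{for all }\nu\perp T'(\phi).$$

*Proof.* On a tubular neighborhood of the curve, define $G(T(\phi)+\nu)=g(\phi)+K\nu$. On the curve, the quadratic form of $\nabla G$ at $aT'+\nu$ is

$$a^2\,g'\cdot T'+a\,g'\cdot\nu+K|\nu|^2,$$

which is positive definite for large $K$. Consequently, $G$ is Lipschitz and strongly monotone on a sufficiently thin closed tube. For nearby points this follows from the Jacobian. For the remaining points it follows from (B.3) and continuity.

For small $\lambda>0$, the map $I-\lambda G$ is then a contraction on the tube. Kirszbraun's theorem (1934) extends a Lipschitz map from any subset of a Euclidean space into a Euclidean space without increasing its constant. As in Minty (1962), this gives a strongly monotone Lipschitz extension of $G$.

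A mollification $G_\delta$ has the same modulus of monotonicity. Let $\chi$ be a smooth cutoff supported inside the tube and equal to 1 near the curve. The term $\chi(G-G_\delta)$ tends to zero in $C^1$ as $\delta\to0$. Thus $G_\delta+\chi(G-G_\delta)$ has all the required properties for small $\delta$. ∎

Assign the costs $G(w)$ to the private ordinary links. Then $w(t)=T(t/\varepsilon)$ is a nonconstant periodic solution of [D]. Its variational equation has the matrix

$$\mathcal A(t)=-I-M(t)\big(\nabla G+E(t)\big).$$

Here $M=\operatorname{diag}(1/\ell_j'(w_j+\dot w_j))$ is positive, and $E$ is the Jacobian of the facility contribution to $\Delta$. Neither depends on $K$ along the orbit.

Write a variation as $a\dot w+\nu$, with $\nu\perp\dot w$. Since $\dot w$ itself solves the variational equation, $\dot a\dot w+\dot\nu=\mathcal A\nu$. Taking the inner product with $\nu$ gives

$$\frac12\frac{d}{dt}|\nu|^2=\nu\cdot\mathcal A\nu\le\big(-K\min_{j,t}M_{jj}(t)+\text{const}\big)|\nu|^2,$$

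with a constant independent of $K$. For large $K$, all nontrivial Floquet multipliers lie inside the unit circle. The periodic solution is therefore orbitally asymptotically stable. ∎

## References

Akamatsu, T., Satsukawa, K., Oyama, Y., 2023. Global stability of day-to-day dynamics for schedule-based Markovian transit assignment with boarding queues. arXiv:2304.02194.

Andrade, G.P., Frongillo, R., Piliouras, G., 2021. Learning in matrix games can be arbitrarily complex. *Conference on Learning Theory*.

Cantarella, G.E., Cascetta, E., 1995. Dynamic processes and equilibrium in transportation networks: towards a unifying theory. *Transportation Science* 29, 305–329.

Carlin, H.J., Youla, D.C., 1961. Network synthesis with negative resistors. *Proceedings of the IRE* 49, 907–920.

Cianfanelli, L., Como, G., Toso, T., 2022. Stability and bifurcations in transportation networks with heterogeneous users. arXiv:2209.06539.

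Dafermos, S., 1980. Traffic equilibrium and variational inequalities. *Transportation Science* 14, 42–54.

Feng, L., Sun, H., Nie, Y., Xie, J., Li, J., 2026. Enforcing priority in schedule-based user equilibrium transit assignment. arXiv:2601.07712.

Fenichel, N., 1979. Geometric singular perturbation theory for ordinary differential equations. *Journal of Differential Equations* 31, 53–98.

Gao, B., Pavel, L., 2021. On passivity, reinforcement learning, and higher order learning in multiagent finite games. *IEEE Transactions on Automatic Control* 66, 121–136.

Hamdouch, Y., Lawphongpanich, S., 2008. Schedule-based transit assignment model with travel strategies and capacity constraints. *Transportation Research Part B* 42, 663–684.

Harks, T., 2026. Monotonicity, uniqueness and Frank–Wolfe dynamics in atomic splittable congestion games. arXiv:2607.17684.

Harks, T., Jäger, S., Markl, M., Schiewe, P., 2024. Computing user equilibria for schedule-based transit networks with hard vehicle capacities. arXiv:2406.17153.

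Heydecker, B.G., 1983. Some consequences of detailed junction modeling in road traffic assignment. *Transportation Science* 17, 263–281.

Hofbauer, J., Sandholm, W.H., 2009. Stable games and their dynamics. *Journal of Economic Theory* 144, 1665–1693.

Horowitz, J.L., 1984. The stability of stochastic equilibrium in a two-link transportation network. *Transportation Research Part B* 18, 13–28.

Katok, A., Hasselblatt, B., 1995. *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press.

Kirszbraun, M.D., 1934. Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae* 22, 77–108.

Manley, J.M., Rowe, H.E., 1956. Some general properties of nonlinear elements, Part I: General energy relations. *Proceedings of the IRE* 44, 904–913.

Minty, G.J., 1962. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal* 29, 341–346.

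Nguyen, S., Pallottino, S., Malucelli, F., 2001. A modeling framework for passenger assignment on a transport network with timetables. *Transportation Science* 35, 238–249.

Oyama, Y., Hara, Y., Akamatsu, T., 2022. Markovian traffic equilibrium assignment based on network generalized extreme value model. *Transportation Research Part B* 155, 135–159.

Smale, S., 1976. On the differential equations of species in competition. *Journal of Mathematical Biology* 3, 5–7.

Smith, M.J., 1979. The existence, uniqueness and stability of traffic equilibria. *Transportation Research Part B* 13, 295–304.

Smith, M.J., Watling, D.P., 2016. A route-swapping dynamical system and Lyapunov function for stochastic user equilibrium. *Transportation Research Part B* 85, 132–141.

Ye, H., 2022. On stochastic-user-equilibrium-based day-to-day dynamics. *Transportation Science* 56, 103–117.
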